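# Direct Coupling Coherent Quantum Observers for Finite Level Quantum Systems: Convergence without Time Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a closed, linear, directly coupled observer for a finite level quantum plant with an arbitrary Hamiltonian and an arbitrary set of variables to be estimated. For every initial state in the Schwartz class, the error between the coupled plant and the observer tends to zero both in time average and in expectation. If the estimated variables commute, it also tends to zero exponentially in mean square. Among observers which do not drive the plant into a proper subspace, commutativity is necessary for mean square convergence, and the construction then uses the fewest possible modes. The observer amplifies one quadrature of each mode, and unbounded growth is shown to be unavoidable. Two qubit examples are worked out explicitly.

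## I. Introduction

A coherent quantum observer is a quantum system whose variables follow those of a quantum plant without any measurement being made. The observers of [1], [2] receive an output field of the plant. They are open systems, and they track the plant asymptotically in expectation.

The paper [3] replaced the field by a direct Hamiltonian coupling, so that the plant and observer form a closed system. Since such a system cannot be asymptotically stable, [3] required only the time average of the error to vanish. For plants made of harmonic oscillators, later work has treated reduced order observers [4], moving averages for an oscillatory plant [5], and discounted mean square costs [6].

The closest work to the present paper is that of Petersen [7], where the plant is a qubit. Its main theorem assumes that the plant Hamiltonian is zero and gives an observer for one plant variable, with time averaged convergence. This was extended to observer networks in [8] and to a damped observer with homodyne detection in [9]. Both extensions keep the zero Hamiltonian and the single variable. Nondemolition variables of finite level systems monitored through fields are studied in [10].

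In this paper, we remove the restrictions on the number of levels, the Hamiltonian and the estimated variables, and we also remove the time average. The class of observers is that of [7], with several modes allowed. The starting point is that the error can decay even though the closed system is not stable. For initial states in the Schwartz class, the results are as follows.

- Every plant has an observer which converges in time average and in expectation. For commuting variables, it converges exponentially in mean square (Theorem 1).
- For a qubit, one mode gives convergence in time average and in expectation for any set of variables. Its limiting mean square error is the least possible for an observer with commuting outputs (Theorem 2).
- A second design, started in the vacuum, gives an asymptotically unbiased estimate of the trajectory which the plant would have followed without the observer (Theorem 3).
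- Among observers which do not drive the plant into a proper subspace, mean square convergence is possible exactly for commuting variables, and the number of modes in Theorem 1 is minimal (Theorem 4).
- Observers with a positive definite Hamiltonian, as in [7], achieve time averaged convergence for every plant but never converge in expectation. The latter requires unbounded observer variables (Theorem 5).

The construction uses several known ideas. Prescribed dynamics for commuting variables can be generated by a Hamiltonian which is linear in their conjugates; see [11], [12]. Amplifiers are used as models of measurement in [13]. Our estimate of the plant motion uses the integration by parts of adiabatic theory [14], and it describes a strong coupling Zeno effect [15].

## II. Quantum Systems

The plant has Hilbert space $\mathbb C^d$, $d\ge2$. Its variables form a vector $x_p$ of $\nu=d^2-1$ traceless Hermitian matrices with $\operatorname{tr}(x_{p,j}x_{p,k})=2\delta_{jk}$. For a qubit, these are the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. The Hamiltonian is $\mathcal H_p=r_p^Tx_p$, where $r_p\in\mathbb R^\nu$ is arbitrary. In isolation, the plant obeys

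$$
\dot x_p(t)=i[\mathcal H_p,x_p(t)]=A_px_p(t),\qquad z_p(t)=C_px_p(t),
\tag{1}
$$

where $A_p$ is real and skew-symmetric. The variables to be estimated are selected by a nonzero matrix $C_p\in\mathbb R^{m\times\nu}$.

The observer has $n$ modes and Hilbert space $L^2(\mathbb R^n)$. Its variables are $x_o=[q^T\;p^T]^T$, where $q_j$ acts by multiplication and $p_j=-2i\,\partial/\partial q_j$. Thus

$$
[x_o,x_o^T]=2iJ,\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},
$$

and $q$ is a standard Gaussian vector in the vacuum state. The observer Hamiltonian is $\mathcal H_o=\frac12x_o^TR_ox_o$, with $R_o$ real and symmetric. The output is $z_o=C_ox_o$, with $C_o\in\mathbb R^{m\times2n}$.

For a vector of operators $y$ and a state $\psi$, we write $\langle y\rangle=\langle\psi,y\psi\rangle$ and $\|y\psi\|^2=\sum_j\|y_j\psi\|^2$. An operator without a time argument is taken at time zero. The letter $c$ denotes constants which may depend on the systems and the initial state, but not on $t$ or $q$.

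## III. Direct Coupling Coherent Quantum Observers

A matrix $R_c\in\mathbb R^{\nu\times2n}$ couples the two systems through the total Hamiltonian

$$
\mathcal H_a=\mathcal H_p+x_p^TR_cx_o+\mathcal H_o .
$$

Initial states are unit vectors in the Schwartz space $\mathcal S\subset L^2(\mathbb R^n;\mathbb C^d)$. This allows any plant state combined with a Gaussian or number state of the observer, as well as entangled states.

Because $R_o$ may be indefinite, we check that the dynamics are well defined. Let $N$ be the total number operator plus one, with spectral projections $\Pi_1,\Pi_2,\dots$. Then $\Pi_j\mathcal H_a\Pi_k$ vanishes for $|j-k|>2$ and has norm at most $ck$. Hence $\|\mathcal H_a\psi\|\le c\|N\psi\|$ and $\pm i[\mathcal H_a,N]\le cN$ on $\mathcal S$, which is a core for $N$. Nelson's commutator theorem [16, Theorem X.37] states that these two bounds make $\mathcal H_a$ essentially self-adjoint on that core. Put $\psi_t=e^{-i\mathcal H_at}\psi$.

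For $f=\min(N,K)^s$, the same band structure gives $\pm i[\mathcal H_a,f]\le c_sf$, uniformly in $K$. Since $f-K^s$ has finite rank and range in $\mathcal S$, we may differentiate $\langle\psi_t,f\psi_t\rangle$. Gronwall's inequality and the limit $K\to\infty$ give

$$
\langle\psi_t,N^s\psi_t\rangle\le e^{c_s|t|}\langle\psi,N^s\psi\rangle,\qquad s=1,2,\dots .
$$

Therefore $\psi_t$ remains in $\mathcal S$ and is a smooth $\mathcal S$-valued function of $t$. The same argument applies to $\mathcal H_o$. The operators $y(t)=e^{i\mathcal H_at}ye^{-i\mathcal H_at}$ thus satisfy the Heisenberg equations on $\mathcal S$. In particular,

$$
\dot x_o(t)=2J\big(R_ox_o(t)+R_c^Tx_p(t)\big).
\tag{2}
$$

Let $\varepsilon(t)=z_p(t)-z_o(t)$ be the estimation error in the coupled system.

**Definition 1.** The observer $(R_o,R_c,C_o)$ converges *in time average*, *in expectation*, or *in mean square* if, respectively,

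$$
\frac1T\int_0^T\varepsilon(t)\psi\,dt\to0,\qquad
\langle\varepsilon(t)\rangle\to0,\qquad\text{or}\qquad
\|\varepsilon(t)\psi\|\to0
$$

as time tends to infinity, for every initial state $\psi\in\mathcal S$.

The first notion is that of [7], and the second is that of [1], [2]. The third implies both of the others.

## IV. Constructing a Convergent Direct Coupling Coherent Quantum Observer

Choose a gain $\kappa>0$, a matrix $\alpha\in\mathbb R^{\nu\times n}$ with orthonormal columns, and a skew-symmetric matrix $A\in\mathbb R^{n\times n}$. Set

$$
R_o=\frac12\begin{bmatrix}0&\kappa I-A\\ \kappa I+A&0\end{bmatrix},\quad
R_c=-\frac\kappa2\begin{bmatrix}\alpha&0\end{bmatrix},\quad
C_o=\begin{bmatrix}0&C_p\alpha\end{bmatrix}.
\tag{3}
$$

With $X=\alpha^Tx_p$, equation (2) becomes

$$
\dot q(t)=(\kappa I+A)q(t),\qquad
\dot p(t)=Ap(t)+\kappa\big(X(t)-p(t)\big),
\tag{4}
$$

and $z_o=C_p\alpha p$. The equation for $p$ has the form of a Luenberger observer. However, $X(t)$ is driven by the growing variable $q(t)$, and the main task is to determine this back-action.

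We analyze two cases together.

- *Case 1:* $A=0$ and $\alpha$ is arbitrary. We put $G=0$ and $B=\mathcal H_p$.
- *Case 2:* $A=A_p$ and $\alpha=I$. We put $G=\mathcal H_p$ and $B=0$.

In both cases, $e^{iGt}Xe^{-iGt}=e^{At}X$ and $e^{At}$ is orthogonal.

**Reduction to a matrix equation.** Let $g(t)=\frac\kappa2e^{\kappa t}$ and $M(q)=q^TX$. The vector $\phi_t=e^{i\mathcal H_ot}\psi_t$ satisfies

$$
i\dot\phi_t=\big(\mathcal H_p-g(t)(e^{At}q)^TX\big)\phi_t ,
$$

which is an ordinary differential equation for each $q\in\mathbb R^n$. Consequently $\psi_t=e^{-i\mathcal H_ot}e^{-iGt}V\psi$, where $V$ is multiplication by the unitary matrix $V(t,q)$ defined by

$$
i\dot V=(B-gM)V,\qquad V(0,q)=I .
\tag{5}
$$

Every plant matrix $Y$ therefore evolves as $Y(t)=V^\dagger e^{iGt}Ye^{-iGt}V$. Solving (4), we obtain

$$
e^{-At}X(t)=V^\dagger XV,\qquad
e^{-At}p(t)=e^{-\kappa t}p+2e^{-\kappa t}\int_0^tg\,V^\dagger XV\,ds .
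\tag{6}
$$

**Spectral decomposition.** Let $\ell$ be the largest number of distinct eigenvalues of $M(q)$, and let $Q$ be the set of $q$ at which it is attained. This is the set on which the Gram determinant of $I,M,\dots,M^{\ell-1}$ is nonzero. That determinant is a nonzero homogeneous polynomial in $q$, so $Q$ is an open cone whose complement has measure zero.

For $q\in Q$, denote the eigenvalues by $\lambda_1<\dots<\lambda_\ell$, the spectral projections by $P_a$, and the smallest gap by $\gamma(q)$. These eigenvalues cannot split under a small change of $q$, so $\lambda_a$ and $P_a$ are smooth on $Q$. For a matrix $Y$, define

$$
\mathcal P(Y)=\sum_aP_aYP_a,\qquad Y^\perp=Y-\mathcal P(Y),\qquad
F_Y=\sum_{a\ne b}\frac{P_aYP_b}{\lambda_a-\lambda_b}.
$$

Then $[M,F_Y]=Y^\perp$ and $\|F_Y\|\le d^2\|Y\|/\gamma$. Differentiating $MP_a=\lambda_aP_a$ with respect to $q_j$ and multiplying on the left by $P_a$ gives

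$$
\mathcal P(X_j)=\sum_a\frac{\partial\lambda_a}{\partial q_j}P_a .
\tag{7}
$$

**Asymptotic motion of the plant.** Put $\theta(t)=\int_0^tg\,ds$ and

$$
V_0=e^{i\theta M}e^{-it\mathcal P(B)} .
$$

This matrix commutes with each $P_a$ and satisfies $i\dot V_0=(\mathcal P(B)-gM)V_0$. Using (5), $[M,F_B]=B^\perp$ and $\dot g=\kappa g$, we calculate

$$
\frac d{dt}\Big[V_0^\dagger\Big(I-\frac{F_B}g\Big)V\Big]
=\frac1gV_0^\dagger\big(\kappa F_B-i\mathcal P(B)F_B+iF_BB\big)V .
$$

The right side is integrable on $[0,\infty)$. Hence $V_0^\dagger V$ has a unitary limit $\Omega(q)$, which is measurable in $q$. Integration from $t$ to infinity gives

$$
\|V-V_0\Omega\|\le\frac{4d^2\|B\|}{\kappa\gamma(q)}\Big(1+\frac{\|B\|}\kappa\Big)e^{-\kappa t}.
\tag{8}
$$

By (7), $V_0$ commutes with $\mathcal P(X_j)$. Thus the bounded operators $X_j^\infty=\Omega^\dagger\mathcal P(X_j)\Omega$ satisfy

$$
\|V^\dagger\mathcal P(X_j)V-X_j^\infty\|\le c\,e^{-\kappa t}/\gamma(q).
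\tag{9}
$$

We need two facts about the off-diagonal part of a fixed matrix $Y$. First, (5) implies

$$
g\,V^\dagger Y^\perp V=V^\dagger[B,F_Y]V+i\frac d{dt}\big(V^\dagger F_YV\big),
$$

and therefore

$$
\Big\|\int_0^tg\,V^\dagger Y^\perp V\,ds\Big\|\le\frac{c(1+t)}{\gamma(q)} .
\tag{10}
$$

Second, for every initial state,

$$
\langle V^\dagger Y^\perp V\rangle\to0\quad\text{as }t\to\infty .
\tag{11}
$$

To prove (11), put $\chi=\Omega\psi$. By (8) and dominated convergence, $\|V\psi-V_0\chi\|\to0$. It therefore suffices to consider $\langle V_0\chi,P_aYP_bV_0\chi\rangle$ for $a\ne b$.

Write $q=ru$ with $|u|=1$. The eigenvalues are proportional to $r$, while the projections and $\mathcal P(B)$ do not depend on $r$. The quantity in question is thus the integral over $u$ of

$$
\operatorname{tr}\Big[L(t,u)\int_0^\infty e^{-i\theta(t)r(\lambda_a(u)-\lambda_b(u))}\chi(ru)\chi(ru)^\dagger r^{n-1}dr\Big],
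$$

where $L=e^{it\mathcal P(B)}P_aYP_be^{-it\mathcal P(B)}$ has norm at most $\|Y\|$. For almost every $u$, the inner integral tends to zero by the Riemann–Lebesgue lemma. The trace is bounded by $\|Y\|\int_0^\infty|\chi(ru)|^2r^{n-1}dr$, which is integrable in $u$. Dominated convergence now gives (11).

**Convergence of the observer.** Let

$$
\delta(t,q)=\min\{1,(1+t)e^{-\kappa t}/\gamma(q)\},
$$

so that $\|\delta\psi\|\to0$ by dominated convergence. We write $O(\delta)$ for matrix functions of $(t,q)$ with norm at most $c\delta$.

Substitute $X=\mathcal P(X)+X^\perp$ into (6), and apply (9) to the first part and (10) to the second. We have $2e^{-\kappa t}\int_0^tg\,ds=1-e^{-\kappa t}$, which also shows that the integral term in (6) is uniformly bounded. It follows that

$$
e^{-At}p(t)=X^\infty+e^{-\kappa t}(p-X^\infty)+O(\delta),
\tag{12}
$$

$$
e^{-At}\big(X(t)-p(t)\big)=V^\dagger X^\perp V-e^{-\kappa t}(p-X^\infty)+O(\delta).
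\tag{13}
$$

Equations (11) and (13) give $\langle X(t)-p(t)\rangle\to0$. Also, (4) gives

$$
\kappa\int_0^T\big(X(t)-p(t)\big)dt=p(T)-p-\int_0^TAp(t)\,dt .
\tag{14}
$$

By (12), $p(t)\psi-e^{At}X^\infty\psi\to0$. Moreover, $\int_0^TAe^{At}dt=e^{AT}-I$ is bounded. Hence the right side of (14), applied to $\psi$, is $o(T)$, and it is bounded if $A=0$.

Now suppose that the $X_j$ commute. Then $X^\perp=0$. Also, $\gamma(q)=|w^Tq|$ for one of finitely many nonzero vectors $w$, namely the differences of the joint eigenvalues of $X$. For $\psi\in\mathcal S$, each $w^Tq$ has a bounded probability density. Since $\int_{\mathbb R}\min(1,h^2/s^2)\,ds=4h$, we obtain

$$
\int\min\{1,h/\gamma(q)\}^2|\psi(q)|^2dq\le ch\qquad(h>0),
\tag{15}
$$

with $c$ independent of $h$ and $\kappa$. Taking $h=(1+t)e^{-\kappa t}$ and using (13) gives

$$
\|(X(t)-p(t))\psi\|^2\le c(1+t)e^{-\kappa t}.
\tag{16}
$$

Furthermore, $X^\infty=\Omega^\dagger X\Omega$. Hence (8) at $t=0$ and (15) show that $\|(X^\infty-X)\psi\|^2=O(1/\kappa)$ as $\kappa\to\infty$.

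Finally, consider Case 1 with the columns of $\alpha$ spanning the range of $C_p^T$. Then $z_p=C_p\alpha X$ and $\varepsilon=C_p\alpha(X-p)$. The components of $X$ and $z_p$ have the same span, so one family commutes exactly when the other does. If they commute with each other and with $\mathcal H_p$, then they commute with $\mathcal H_a$, and (4) gives $\dot\varepsilon=-\kappa\varepsilon$. With $z_\infty=C_p\alpha X^\infty$, these calculations prove our main result.

**Theorem 1.** *Consider a plant (1) with any $d$, $r_p$ and $C_p$. Let the columns of $\alpha$ be an orthonormal basis for the range of $C_p^T$, and let $A=0$ and $\kappa>0$. The observer (3) has $n=\operatorname{rank}C_p$ modes and does not depend on $r_p$. For every initial state $\psi\in\mathcal S$, the following hold.*

1. *$\big\|\frac1T\int_0^T\varepsilon(t)\psi\,dt\big\|\le c/T$ and $\langle\varepsilon(t)\rangle\to0$.*
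2. *$z_o(t)\psi\to z_\infty\psi$, where $z_\infty$ is a vector of bounded operators.*
3. *If the components of $z_p$ commute, in particular if $m=1$, then*
$$
\|\varepsilon(t)\psi\|^2\le c(1+t)e^{-\kappa t},
$$
*and $\|(z_\infty-z_p(0))\psi\|^2=O(1/\kappa)$ as $\kappa\to\infty$.*
4. *If the components of $z_p$ commute with each other and with $\mathcal H_p$, then $z_p(t)=z_p(0)$ and $\varepsilon(t)=e^{-\kappa t}\varepsilon(0)$.*

**Remark 1.** Part 4 covers the setting of [7], where $d=2$, $m=1$ and $r_p=0$. The observer still has one mode and leaves $z_p$ undisturbed, but now the error itself decays.

**Remark 2.** Outside the setting of part 4, the observer generally disturbs $z_p$. In part 3, it brings $z_p(t)$ to rest at $z_\infty$, which is close to the initial value when the gain is large. A design which follows the free motion of the plant is given in Theorem 3.

## V. Estimating Non-Commuting Plant Variables

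We begin with a lower bound. Consider any observer whose outputs commute, so that they can be measured together; that is, $C_oJC_o^T=0$. In a joint spectral representation of $z_o$, the operator $\varepsilon^T\varepsilon$ is multiplication by $\sum_j(z_{p,j}-y_j)^2$ with $y\in\mathbb R^m$. A second moment is at least the variance, so

$$
\|\varepsilon(t)\psi\|^2\ge\Delta:=\min_{v\in\mathbb C^d,\ |v|=1}\sum_j\big(v^\dagger z_{p,j}^2v-(v^\dagger z_{p,j}v)^2\big)
\tag{17}
$$

for all $t$ and $\psi$. All of the observers (3) have commuting outputs.

For a qubit, the sum in (17) equals $\operatorname{tr}(C_p^TC_p)-|C_pb|^2$, where $b$ is the unit Bloch vector of $v$. Therefore

$$
\Delta=\operatorname{tr}(C_p^TC_p)-\lambda_{\max}(C_p^TC_p).
$$

To attain this value, use Case 1 with $n=1$, and let $\alpha$ be a unit eigenvector of $C_p^TC_p$ for its largest eigenvalue. Then

$$
\varepsilon(t)=C_p\alpha\big(X(t)-p(t)\big)+V^\dagger YV,\qquad Y=C_p(I-\alpha\alpha^T)x_p .
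$$

The first term tends to zero in mean square by (16). The Pauli relations give $Y^TY=\Delta I$, and so $\|\varepsilon(t)\psi\|^2\to\Delta$.

Each $Y_j$ anticommutes with $X$, so $Y=Y^\perp$, and (11) gives convergence in expectation. An integration by parts using (10) bounds $\int_0^TV^\dagger Y_jV\,dt$ by $c/\gamma(q)$, uniformly in $T$. The time average is thus bounded by $c\min\{1,1/(T\gamma)\}$. Applied to $\psi$, it tends to zero by dominated convergence. This proves the following result.

**Theorem 2.** *For a qubit with any $r_p$ and $C_p$, the above single mode observer converges in time average and in expectation. For every initial state in $\mathcal S$,*

$$
\lim_{t\to\infty}\|\varepsilon(t)\psi\|^2=\operatorname{tr}(C_p^TC_p)-\lambda_{\max}(C_p^TC_p).
$$

*No observer with commuting outputs has a smaller mean square error, whatever its number of modes.*

We now return to general $d$ and use Case 2. Here $\varepsilon=C_p(X-p)$, so Section IV gives convergence in time average and in expectation. Since $B=0$, we have $\Omega=I$ and $X^\infty=\mathcal P(x_p)$. Also $\ell=d$, so the projections $P_a$ have rank one.

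Suppose that the observer starts in the vacuum. The distribution of $M(q)$ is then invariant under unitary conjugation. Hence the average of $\mathcal P$ over $q$ commutes with all such conjugations, and by Schur's lemma it acts as a scalar on the traceless matrices. On that space, $\mathcal P$ is a projection of rank $d-1$, so the scalar is $(d-1)/(d^2-1)$. Thus

$$
\langle X^\infty\rangle=\frac{\langle x_p(0)\rangle}{d+1},
$$

which determines $\langle p(t)\rangle$ asymptotically through (12).

To find the mean square error when $C_p=I$, note that $\sum_j(X_j^\perp)^2$ is unchanged by an orthogonal change of the basis $X$. Take the generalized Gell-Mann matrices in an eigenbasis of $M(q)$. The diagonal ones contribute nothing, and each pair $a<b$ contributes $2(P_a+P_b)$. The sum is therefore $2(d-1)I$, and (13) gives $\|\varepsilon(t)\psi\|^2\to2(d-1)$.

Taking instead a basis which contains a given unit vector $v$, the same calculation shows that the sum in (17) is $2(d-1)$. We have obtained the next theorem.

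**Theorem 3.** *For any plant (1), the observer (3) with $\alpha=I$ and $A=A_p$ converges in time average and in expectation. If it starts in the vacuum, then for every initial plant state,*

$$
(d+1)\langle z_o(t)\rangle-C_pe^{A_pt}\langle x_p(0)\rangle\to0 .
$$

*If $C_p=I$, then $\|\varepsilon(t)\psi\|^2\to2(d-1)$ for every initial state in $\mathcal S$. This is the least value possible for an observer with commuting outputs.*

**Remark 3.** For a qubit, $X^\infty=u\,(u^Tx_p)$ with $u=q/|q|$. With the observer in the vacuum, reading this vector performs the covariant measurement of the spin direction. That measurement was obtained in [17] from a three mode Arthurs–Kelly interaction in a limit of infinite squeezing.

## VI. Limitations of Direct Coupling Coherent Quantum Observers

In this section, $n$, $R_o$, $R_c$ and $C_o$ are arbitrary. An observer might make the error small by forcing the plant into a known state, and we give this behavior a name.

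**Definition 2.** An observer is *confining* if there is an orthogonal projection $P\ne I$ on $\mathbb C^d$ such that $\|(I-P)\psi_t\|\to0$ for every initial state in $\mathcal S$.

The observer of Theorem 1 is not confining. Indeed, fix an observer state $\chi$ and sum $\|(I-P)\psi_t\|^2$ over the initial states $v\otimes\chi$, with $v$ running through an orthonormal basis. For every $t$, the result is

$$
\int\operatorname{tr}\big(V^\dagger(I-P)V\big)|\chi(q)|^2dq=\operatorname{tr}(I-P)\ge1 .
$$

Now take any observer and an initial state for which $\|\varepsilon(t)\psi\|=\|\varepsilon\psi_t\|\to0$. For $\xi\in\mathbb R^m$, define

$$
W_\xi=e^{i\xi^Tz_p},\qquad U_\xi=e^{i\xi^T\varepsilon}=W_\xi\otimes e^{-i\xi^Tz_o}.
$$

We have $\|(U_\xi-I)\psi_t\|\le\|\xi^T\varepsilon\psi_t\|\to0$. Hence $(U-I)\psi_t\to0$ for every finite product $U$ of these unitaries.

Let $\rho$ be a limit point of the reduced plant states as $t\to\infty$, and let $v$ be a unit vector in its range. If such a product has the form $U=W\otimes I$, then $\operatorname{tr}\big(\rho(W-I)^\dagger(W-I)\big)=0$, and so $Wv=v$.

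Apply this first to $U_\xi U_\eta U_{-\xi}U_{-\eta}$. With $\Sigma=C_oJC_o^T$, the Weyl relations give

$$
W_\xi W_\eta W_{-\xi}W_{-\eta}\,v=e^{2i\xi^T\Sigma\eta}\,v .
$$

Replacing $\xi$ by $s\xi$ and differentiating at $s=0$ gives $|\xi^T\Sigma\eta|\le\|\xi^Tz_p\|$. Since $\eta$ is arbitrary,

$$
C_oJC_o^T=0 .
\tag{18}
$$

By (18), the product $U_{-\xi-\eta}U_\xi U_\eta$ also acts on the plant alone. Therefore $W_\xi W_\eta v=W_{\xi+\eta}v$ for all $\xi$ and $\eta$. The span of the vectors $W_\eta v$ is thus invariant under every $W_\xi$, and the restrictions of these matrices to it commute. It follows that $v$ lies in the span $\mathcal K$ of the common eigenvectors of $z_{p,1},\dots,z_{p,m}$. This holds for every limit point $\rho$. Writing $P_{\mathcal K}$ for the projection onto $\mathcal K$, we conclude that

$$
\|(I-P_{\mathcal K})\psi_t\|\to0 .
\tag{19}
$$

If the components of $z_p$ do not commute, then $\mathcal K\ne\mathbb C^d$, and any mean square convergent observer is confining. For a qubit, non-commutativity means $\operatorname{rank}C_p\ge2$. In that case $\mathcal K=\{0\}$, and (19) is impossible.

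It remains to count modes. By (18), the rows of $C_o$ span an isotropic subspace of $\mathbb R^{2n}$, so $\operatorname{rank}C_o\le n$. Suppose that $\xi^TC_o=0$ but $\xi^TC_p\ne0$. Mean square convergence then gives $\xi^Tz_p\psi_t\to0$, which confines the plant to the kernel of $\xi^Tz_p$. A mean square convergent observer which is not confining therefore has $\operatorname{rank}C_p\le\operatorname{rank}C_o\le n$. Combining these facts with Theorem 1 yields the following characterization.

**Theorem 4.** *The plant (1) has a non-confining observer which converges in mean square if and only if the components of $z_p$ commute. The least number of modes of such an observer is $\operatorname{rank}C_p$. A qubit has a mean square convergent observer, confining or not, if and only if $\operatorname{rank}C_p=1$.*

We next show that unbounded growth of the observer variables cannot be avoided. Suppose that $\|x_o\psi_t\|$ is bounded for $t\ge0$. Since $N$ has compact resolvent, the set $\{\psi_t:t\ge0\}$ is relatively compact. Choose times $s_k$ such that $\psi_{s_k}$ converges and $t_k=s_{k+1}-s_k\to\infty$. By unitarity, $\psi_{t_k}\to\psi$, and hence

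$$
|\langle\varepsilon(t_k)\rangle-\langle\varepsilon(0)\rangle|
\le\|\psi_{t_k}-\psi\|\big(\|\varepsilon\psi_{t_k}\|+\|\varepsilon\psi\|\big)\to0 .
$$

The expected error therefore returns arbitrarily close to its initial value at arbitrarily late times. Since $C_p\ne0$, this initial value is nonzero for some plant state combined with the vacuum.

If $R_o>0$, then every trajectory is bounded in this sense, because the conserved energy satisfies

$$
\langle\mathcal H_a\rangle\ge\tfrac12\lambda_{\min}(R_o)\|x_o\psi_t\|^2-c\|x_o\psi_t\|-c .
$$

If in addition $C_oR_o^{-1}R_c^T=-C_p$, then (2) gives $\varepsilon(t)=-\frac12C_oR_o^{-1}J^{-1}\dot x_o(t)$, and so $\int_0^T\varepsilon(t)\psi\,dt$ is bounded. This condition can be met for any plant. Take $R_o=I$, let $R_c$ be the matrix $\alpha$ of Theorem 1 with a zero column added if necessary, and put $C_o=-C_pR_c$. We summarize these observations as follows.

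**Theorem 5.** *Consider any plant (1) and any observer. If $\langle\varepsilon(0)\rangle\ne0$ and $\langle\varepsilon(t)\rangle\to0$ for an initial state $\psi\in\mathcal S$, then $\sup_{t\ge0}\|x_o(t)\psi\|=\infty$. No observer with $R_o>0$ converges in expectation. However, every observer with $R_o>0$ and $C_oR_o^{-1}R_c^T=-C_p$ converges in time average, and one exists with $\lceil\frac12\operatorname{rank}C_p\rceil$ modes.*

**Remark 4.** The observers of [7, Theorem 1] satisfy these last two conditions. Thus that theorem remains true without its assumption $A_p=0$, but its time average cannot be removed without changing the observer.

## VII. Illustrative Examples

Consider a qubit with $\mathcal H_p=\omega\sigma_3$ and $z_p=\sigma_1$. Theorem 1 gives the single mode observer

$$
\mathcal H_a=\omega\sigma_3-\frac\kappa2\sigma_1q+\frac\kappa4(qp+pq),\qquad z_o=p,
$$

which is a degenerate parametric amplifier coupled to the spin. We can also write $\mathcal H_a=\omega\sigma_3-\frac\kappa2q\varepsilon-\frac{i\kappa}2$. Conservation of $\mathcal H_a$ and the relation $q(t)=e^{\kappa t}q$ then give

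$$
e^{\kappa t}q\,\varepsilon(t)=q\,\varepsilon(0)+\frac{2\omega}\kappa\big(V^\dagger\sigma_3V-\sigma_3\big).
$$

Start the observer in the one photon state and the plant in any state. Then $\|\varepsilon(0)\psi\|=2$, $\|q^{-1}\psi\|=1$ and $\|q\psi\|=\sqrt3$. Dividing the last identity by $q$ gives an upper bound on the error. The uncertainty relation $\|\varepsilon(t)\psi\|\,\|q(t)\psi\|\ge1$ gives a lower bound. Together,

$$
\frac{e^{-\kappa t}}{\sqrt3}\le\|\varepsilon(t)\psi\|\le\Big(2+\frac{4|\omega|}\kappa\Big)e^{-\kappa t}.
$$

For comparison, the example of [7] has $\omega=0$ and $\varepsilon(t)=(\sigma_1-q)\cos2t-p\sin2t$. In the same initial state, its mean square error is $3+\cos^22t$ for all $t$.

Next, take a qubit with arbitrary $r_p$ and $C_p=I$, and start the observer of Theorem 3 in the vacuum. Put $\tau=e^{\kappa t}-1$. The matrix $V=e^{i\tau q^Tx_p/2}$ rotates the spin through the angle $\tau|q|$ about the axis $q$. The Gaussian average of $\cos(\tau|q|)$ is $(1-\tau^2)e^{-\tau^2/2}$. Hence (6) gives

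$$
\langle z_p(t)\rangle=\phi_p(t)e^{A_pt}\langle x_p(0)\rangle,\qquad
\langle z_o(t)\rangle=\phi_o(t)e^{A_pt}\langle x_p(0)\rangle,
$$

where

$$
\phi_p=\frac{1+2(1-\tau^2)e^{-\tau^2/2}}3,\qquad
\phi_o=\frac{\tau\big(1+2e^{-\tau^2/2}\big)}{3(1+\tau)} .
$$

The first of these is the Kubo–Toyabe relaxation function in the variable $\tau$. Some values are shown below.

| $\kappa t$ | 0 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $\phi_p$ | 1 | 0.646 | 0.036 | 0.333 | 0.333 |
| $\phi_o$ | 0 | 0.344 | 0.307 | 0.288 | 0.331 |

Both coefficients approach $1/3$. The mean spin continues to precess at its free frequency, and $3\langle z_o(t)\rangle$ asymptotically reproduces the undisturbed Bloch vector.

## VIII. Conclusions

Every finite level plant has a closed, directly coupled linear observer which converges in time average and in expectation for all Schwartz class initial states. Among non-confining observers, mean square convergence is possible exactly when the estimated variables commute. It is then achieved exponentially, with the least number of modes and without knowledge of the plant Hamiltonian. The price of removing the time average is unbounded growth of the observer variables, which no observer in this class can avoid.

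## References

[1] Z. Miao and M. R. James, "Quantum observer for linear quantum stochastic systems," *Proc. IEEE Conference on Decision and Control*, 2012.

[2] Z. Miao, L. A. Duffaut Espinosa, I. R. Petersen, V. Ugrinovskii and M. R. James, "Coherent quantum observers for n-level quantum systems," *Proc. Australian Control Conference*, 2013.

[3] I. R. Petersen, "A direct coupling coherent quantum observer," arXiv:1408.0399.

[4] I. R. Petersen and E. H. Huntington, "A reduced order direct coupling coherent quantum observer for a complex quantum plant," arXiv:1603.04949.

[5] I. R. Petersen, "A direct coupling coherent quantum observer for an oscillatory quantum plant," arXiv:1706.06248.

[6] I. G. Vladimirov and I. R. Petersen, "Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action," arXiv:1809.00389.

[7] I. R. Petersen, "A direct coupling coherent quantum observer for a single qubit finite level quantum system," arXiv:1409.2594.

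[8] I. R. Petersen, "Time averaged consensus in a direct coupled coherent quantum observer network for a single qubit finite level quantum system," arXiv:1503.01179.

[9] I. R. Petersen and E. H. Huntington, "A direct coupling coherent quantum observer for a qubit, including observer measurements," arXiv:1703.09887.

[10] J. Gu, G. Zhang and I. R. Petersen, "On the structure of quantum finite-level systems: decoherence-free subsystems, quantum nondemolition variables, and back-action-evading measurements," arXiv:2610.30616.

[11] E. C. G. Sudarshan, "Interaction between classical and quantum systems and the measurement of quantum observables," *Pramana*, vol. 6, 1976.

[12] M. Tsang and C. M. Caves, "Evading quantum mechanics: engineering a classical subsystem within a quantum environment," *Physical Review X*, vol. 2, 031016, 2012.

[13] R. J. Glauber, "Amplifiers, attenuators, and Schrödinger's cat," *Annals of the New York Academy of Sciences*, vol. 480, 1986.

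[14] T. Kato, "On the adiabatic theorem of quantum mechanics," *Journal of the Physical Society of Japan*, vol. 5, 1950.

[15] P. Facchi and S. Pascazio, "Quantum Zeno subspaces," *Physical Review Letters*, vol. 89, 080401, 2002.

[16] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness*. Academic Press, 1975.

[17] G. M. D'Ariano, P. Lo Presti and M. F. Sacchi, "A quantum measurement of the spin direction," arXiv:quant-ph/0110065.
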